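# On the Complexity of Policy Iteration with Deterministic Finite-Memory Selection Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

General policy iteration solves a Markov decision process (MDP) by repeatedly accepting a subset of the improving switches, chosen by a selection rule. Mansour and Singh asked for lower bounds on this scheme as a whole. We prove one for every deterministic rule that has $M$ memory states and sees only the improving switches and, through finitely many polynomial sign tests, their gains. The rule may accept any number of switches at once. For each such rule there is a discounted MDP with $n$ states and two actions on which it takes $2^{\Omega(\sqrt{n/M})}$ iterations. If the rule uses the names of the states only through their order, the states can be named $1,\dots,n$. Otherwise the names are integers chosen according to the rule.

## 1 Introduction

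Policy iteration (PI) [8] is a standard method for planning in MDPs. It evaluates the current policy, finds the single-state changes that would improve it, and accepts some of them. Each way of choosing the accepted changes gives a different algorithm, and a basic question is whether some choice gives a polynomial number of iterations, independently of the discount factor.

Mansour and Singh [9] described the choice by a function `select`, which returns a non-empty subset of the improving switches. For $n$ states and two actions they proved an upper bound of $O(2^n/n)$ for greedy PI, which accepts every switch. The constant was later improved in [7]. They closed by asking for lower bounds on general policy iteration.

Many individual rules are now known to be slow. Melekopoglou and Condon [10] treated sequential rules. Fearnley [3], building on Friedmann [4], gave an exponential bound for greedy PI, which was extended to discounted MDPs in [6] and to deterministic two-action MDPs by Zhong and Ye [15]. Some randomized rules are treated in [5].

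The closest work to ours is that of Disser, Loho, Maat and Mosis [1], who study classes of deterministic rules that accept *one* switch per iteration. They prove an $\Omega(2^{\sqrt N})$ bound, for MDPs of size $N$, against memoryless rules that see how the switches rank by index, by gain and by objective improvement. For parity games and linear programs they prove a superpolynomial bound against rules that see only the index ranks and have $o(N/\log N)$ memory states.

In this paper we treat rules that accept arbitrary subsets. We prove a lower bound of $2^{\Omega(\sqrt{n/M})}$, on two-action MDPs, for every deterministic rule with $M$ memory states that sees the improving switches and makes finitely many polynomial sign tests on their gains. In particular, every deterministic function `select` in the sense of [9] needs $2^{\Omega(\sqrt n)}$ iterations, provided that the states may carry arbitrary integer names. This proviso is unnecessary for rules that use names only through their order. Examples are greedy PI, the smallest-index and largest-gain rules, accepting the better half of the switches, accepting all switches of at least average gain, and any fixed rotation among these. We do not cover randomized rules or rankings by objective improvement.

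The difficulty is that a single construction must handle very different behaviors. A sequential rule can be made to ignore an important switch for a long time, whereas greedy PI accepts it at once. We show that every rule can be made to perform one common operation, which we call a round, and we build a recursive program out of rounds.

Several ingredients come from earlier work. Our locks are a variant of the cycle gadgets of [3, 4], in which a valuable switch shows only a tiny gain. Rescaling gains so that their order agrees with a fixed order, and viewing a rule as a choice of ranks, follow [1, 2]. Removing the dependence on names by Ramsey's theorem is a standard device, as in Yao [13].

Section 2 gives the model. Section 3 defines selection rules and rounds. Section 4 constructs a long sequence of policies, and Section 5 realizes it in an MDP. Section 6 derives the lower bound, and Section 7 lists what remains open.

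## 2 Model

**Definition 1** *A two-action MDP consists of a finite set $S$ of states, named by positive integers, the actions $\{0,1\}$, transition probabilities $P(s'|s,a)$, rewards $R(s,a)$, and a discount factor $0\le\gamma<1$.*

A policy is a map $\pi:S\to\{0,1\}$. Its value functions are the unique solution of
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

**Definition 2** *The gain of $(s,a)$ is $Q^\pi(s,a)-V^\pi(s)$. The modification set $T^\pi$ consists of the pairs with positive gain. A state that appears in $T^\pi$ is improvable.*

Accepting any non-empty subset of $T^\pi$ improves the policy, and $T^\pi$ is empty exactly when $\pi$ is optimal [11].

As in [9], we measure complexity by the number of states. Our instances have discount factors very close to one, and we make no claim about the length of their numbers. For a fixed discount factor, greedy PI is strongly polynomial [14].

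## 3 General Policy Iteration

**Definition 3** *A selection rule has $M$ memory states, one of them initial, and a function*
$$\mathtt{select}(\mu,T,g)=(U,\mu').$$
*Here $\mu$ and $\mu'$ are memory states, $T\subset\mathbb N\times\{0,1\}$ is any finite non-empty set with at most one pair per state, $g$ is a vector of positive gains indexed by $T$, and $\emptyset\ne U\subseteq T$. For each $\mu$ and $T$ there is a finite list of real polynomials such that the result depends on $g$ only through their signs. The rule is order-invariant if it commutes with every increasing renaming of the states of $T$.*

General PI applies `select` to the current memory state, $T^\pi$ and its gains. It accepts the switches in $U$, moves to memory state $\mu'$, and repeats until $T^\pi$ is empty. The deterministic rules of [9] have $M=1$ and ignore $g$.

We will show the rule only very simple modification sets.

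**Definition 4** *A modification set is uniform if all its pairs have the same action, called its label. A positional rule acts on uniform sets of size at most $m$. Given only the memory state, the label and the size $j$, it returns a new memory state and a non-empty subset of $\{1,\dots,j\}$. These are the ranks of the states to be switched.*

The next lemma says that, for suitable names and widely separated gains, every rule is positional.

**Lemma 1** *For every selection rule and every $m$ there are a positional rule and an infinite set $H\subseteq\mathbb N$ with the following property. For any $s_1<\dots<s_N$ in $H$ there is an integer $d\ge2$ such that, for every $\mu$, every uniform $T$ of size at most $m$ on these states, and every positive $g$, the two rules agree once the gain at $s_i$ is multiplied by $\delta^{d^i}$ and $\delta>0$ is sufficiently small. For an order-invariant rule we can take $H=\mathbb N$.*

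**Proof:** Fix $\mu$ and $T$, and let $d$ exceed the degrees of the associated polynomials. After the scaling, distinct monomials carry distinct powers of $\delta$, by uniqueness of base-$d$ expansions. The monomial with the smallest power is found by comparing exponents lexicographically, starting from the largest state. It does not depend on $d$, on $g$, or on the indices $i$ of the states of $T$. For small $\delta$, the sign of each non-zero polynomial is the sign of the coefficient of this monomial. Hence `select` has a limiting result that depends only on $\mu$ and $T$.

Color each $j$-element set of names by its limiting results, written as ranks and new memory states, for all $\mu$ and both labels. There are finitely many colors. Ramsey's theorem [12] states that a finite coloring of the $j$-element subsets of an infinite set is constant on the $j$-element subsets of some infinite subset. Applying it for $j=1,\dots,m$ gives $H$ and the positional rule. Given $s_1,\dots,s_N$, only finitely many polynomials are involved, so one $d$ suffices. For an order-invariant rule the colorings are already constant. □

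From now on fix $L\ge2$, let $m=100L$, and fix a positional rule with $M$ memory states.

Suppose that $m$ states are improvable, all with label $b$. Suppose also that, as the rule works, the improvable states are exactly those among these $m$ that have not yet been switched. Stop after the first iteration by which at least $m/2$ have been switched. We call this process a *round*. Number the $m$ states in increasing order, and call these numbers *positions*. A position is *late* if it is still unswitched when the last iteration begins.

**Lemma 2** *The course of a round depends only on its label and its starting memory state. We can designate distinct positions as follows: one trigger position, switched in the last iteration; $L-1$ late guard positions, indexed by $2,\dots,L$; and at least $49L$ cargo positions, which are all the other switched positions.*

**Proof:** The first claim is immediate from Definition 4. The last iteration switches at least one position, and more than $50L$ positions are late, so the trigger and guard positions can be chosen. At least $50L$ positions are switched, and at most $L$ of these have already been designated. □

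A guard position may or may not be switched in the last iteration. We will only need it to be improvable throughout the round.

Rounds define a directed graph on the memory states, with one outgoing edge for each label. Fix a memory state $\mu_0$ in a terminal strongly connected component reachable from the initial one. Fewer than $M$ rounds lead to $\mu_0$ from the initial memory state, and from every memory state reachable from $\mu_0$.

## 4 A Long Sequence of Policies

In this section we construct an ordered set of states and a program made of rounds. There is no MDP yet: we simply present each round's list of $m$ states to the positional rule. The program is shown in Figure 1.

> **Main:** fewer than $M$ opening rounds that bring the memory to $\mu_0$; Run$(L)$.
>
> **Run$(t)$:**
> If $t>1$: Call$(t,1)$; Reset$(t,1)$; Call$(t,2)$; Reset$(t,2)$.
> If $t<L$: Return$(t)$.
>
> **Call$(t,e)$:** Run$(t-1)$; Close$(t,e)$.

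Figure 1: The program. Return, Close and Reset are fixed sequences of rounds, each of which may be executed many times.

The rounds of Reset$(t,e)$, Return$(t)$ and Close$(t+1,e)$ have *level* $t$. The opening rounds have level $L+1$.

For $2\le s\le L$ and $e\in\{1,2\}$ there is a *lock* $(s,e)$. It consists of a state $h_{s,e}$, its *head*, and a set of other states, its *members*. During Call$(s,e)$ the lock $(s,e)$ is *current*, and the members of the other lock $(s,3-e)$ are *dormant*. Thus, in a round of level $t$, one lock is current at each level $s$ with $t<s\le L$.

Each position of a round holds an *entry*. An entry is a single state or an *$s$-pair* $(z_1,z_2)$, which stands for $z_e$ when $(s,e)$ is current. Some cargo positions hold previously created entries, called the *cargo* of the round. Every other position holds a new entry, created for this round. In a round of level $t$ the new entries are as follows.

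- Guard position $s$ holds a new $s$-pair if $s>t$ and the round is not part of Close$(s,1)$ or Close$(s,2)$. The states $z_1,z_2$ are called *guards*, and $z_e$ is a member of lock $(s,e)$.
- In Return$(t)$, the trigger position holds a new $(t+1)$-pair $(k_{t+1,1},k_{t+1,2})$. These states belong to no lock.
- In the last round of Close$(t+1,e)$, the trigger position holds $h_{t+1,e}$. In its other rounds, it holds a new member of lock $(t+1,e)$.
- Every other new entry is a single state that belongs to no lock.

States created in trigger positions are *triggers*. A state has the level of the round that created it, except that $h_{s,e}$ has level $s$. A state is *on* if its action is the label of the round that created it, and *off* otherwise. Initially all states are off.

To *flip* a set of entries, split it according to the action to which each entry must change. Carry each part as the cargo of successive rounds with that label, filling all cargo positions in every round but the last. The three procedures are now defined as follows.

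- **Return$(t)$** is one round with label $1$ and no cargo.
- **Close$(t,e)$** flips the guards of $(t,e)$ that are off. It then performs one round with label $1$ and no cargo.
- **Reset$(t,e)$** acts on the entries that were off before Call$(t,e)$ and are on after it, other than the head and members of $(t,e)$. It first flips the heads among them, and then flips the rest. It ends with fewer than $M$ rounds without cargo that bring the memory to $\mu_0$.

The *policies of a round* are those at which its iterations begin. The *target* of a state in a round is the label if the state is on the round's list, and its present action otherwise. A round of level $t$ *governs* the triggers of level less than $t$ and the non-triggers of level at most $t$.

**Lemma 3** *The program is well defined, and the states can be ordered so that every list is increasing. Moreover:*

*(a) If a head is on at the start of a round, all members of its lock are on throughout the round.*

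*(b) If a round governs $z$, then $z$ has the same starting action and the same target in all executions of that round in which $z$ is not dormant.*

**Proof:** Consider the following condition on the start of Run$(t)$:

$(*_t)$ The memory state is $\mu_0$, and all states of level at most $t$ are off, except the dormant members of locks $(s,1)$ with $s>t$.

Dormant states appear on no list. Hence all executions of Run$(t)$ that start in $(*_t)$ take the same course, when $s$-pairs with $s>t$ are read as entries. The sets flipped by Close$(t+1,e)$ and Reset$(t+1,e)$, and the memory states at which their rounds start, are therefore fixed. This defines the procedures by induction on $t$.

If Run$(t+1)$ starts in $(*_{t+1})$, its first call starts in $(*_t)$. Reset$(t+1,1)$ undoes that call except on lock $(t+1,1)$, whose head has level $t+1$ and whose members are dormant in the second call. So the second call also starts in $(*_t)$. The opening rounds establish $(*_L)$, so the condition always holds. In particular, the new entries of a round are off whenever it starts. This also proves (b).

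A head is switched on only at the end of a Close, when all its members are on. A Reset switches heads off in a round that precedes all rounds in which it switches their members off. This proves (a).

We build the order level by level, as the rounds are created. Assign the cargo of a round to cargo positions in increasing order, and insert the new entries wherever their positions require. In rounds of level less than $s$, the two states of an $s$-pair never occur as separate entries. They can therefore be kept adjacent until all those rounds have been placed. Later insertions do not affect lists already placed. □

**Lemma 4** *The program makes at least $2^{L-1}$ iterations and uses $N\le 3\cdot10^4ML^2$ states.*

**Proof:** Return$(1)$ is executed $2^{L-1}$ times. We show by induction that each level has at most $K=100M$ rounds.

Call a round *full* if all its cargo positions hold cargo. A level has at most $1+2\cdot3+2(M+2)\le13M$ rounds that are not full. A full round carries at least $49L$ entries and switches at most $L$ new ones.

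An entry flipped by Reset$(t,e)$ was either created and switched in a round of level $t-1$, or belongs to one of the two locks of level $t-1$. Each round creates at most one state of a given lock. So there are at most $13Mm+LK+2LK=1600ML$ such entries, and the two Resets have at most $3200M/49<66M$ full rounds.

It follows that a lock of level $t+1$ has at most $LK$ guards, so the two Closes of level $t$ have at most $2K/49<5M$ full rounds. In total the level has at most $13M+66M+5M\le K$ rounds. Level $L+1$ has fewer than $M$. Each round creates at most $2m$ states, so $N\le 2mK(L+1)\le3\cdot10^4ML^2$. □

## 5 Realizing the Sequence

We now build an MDP in which, at every policy of the program, the improvable states are exactly the unswitched states on the current list.

The triggers tell the rest of the MDP which round is in progress, and a current head activates the level below it. Switching a current head on must not be an improvement until the end of its call. The guards ensure this, even if the rule switches them in every round.

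### 5.1 Signed coefficients

We first show that small negative coefficients can be allowed in the value equations. For an affine function $f$ of $u\in\mathbb R^N$, let $\|f\|$ be the sum of the absolute values of its linear coefficients. A system of functions $q_{z,a}$, one for each state and action, is *admissible* if each has the form
$$q_{z,a}(u)=(1-\eta)\,p\cdot u+\eta f(u),$$
where $0<\eta\le1$, $p$ is a probability vector, and $\|f\|\le1/(4N)$. All three may depend on $(z,a)$.

**Lemma 5** *In an admissible system, the equations $u(z)=q_{z,\pi(z)}(u)$ have a unique solution $u^\pi$ for each policy $\pi$. For any numbers $\lambda_z\in(0,1]$ there is a discounted MDP, on these states and one absorbing state, with*
$$Q^\pi(z,a)-V^\pi(z)=\lambda_z\bigl(q_{z,a}(u^\pi)-u^\pi(z)\bigr).$$

**Proof:** Make the invertible substitution $u=V-c\mathbf 1$, where $c=\frac1{2N}\sum_zV(z)$. Write $f(u)=r+w\cdot u$ and $\bar w=\sum_zw_z$. Then
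$$q_{z,a}(u)+c=(1-\eta)\,p\cdot V+\eta\bigl(r+w\cdot V+(1-\bar w)c\bigr).$$
In the last bracket, each coordinate of $V$ has coefficient at least $-\frac1{4N}+\frac3{8N}>0$, and these coefficients sum to $(1+\bar w)/2<1$. Hence
$$F_{z,a}(V)=(1-\lambda_z)V(z)+\lambda_z\bigl(q_{z,a}(u)+c\bigr)$$
has non-negative coefficients whose sum is less than one.

Choose $\gamma<1$ above all these sums. Let the reward of $(z,a)$ be the constant term of $F_{z,a}$, and let its transition probabilities be the coefficients divided by $\gamma$. Send the remaining probability to an absorbing state with zero reward. The value equations of this MDP are $V(z)=F_{z,\pi(z)}(V)$. Since $F_{z,a}(V)-V(z)=\lambda_z(q_{z,a}(u)-u(z))$, both claims follow. □

### 5.2 The system

Each state $z$ will have a *drive* $A_z$, an affine function of $u$. Each lock will have a constant $0<\epsilon\le1/2$. In the table, $h$ is the head and $Z$ the set of members of the lock in question.

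| state | $q$ when off | $q$ when on |
|---|---|---|
| $z$ in no lock | $0$ | $A_z$ |
| member $z$ | $-A_z$ | $(1-\epsilon)u(h)$ |
| head $h$ | $0$ | $\frac{1-\epsilon}{\lvert Z\rvert}\sum_{z\in Z}u(z)+\epsilon(2-\epsilon)A_h$ |

This system is admissible if $\|A_z\|\le1/(8N)$ for all $z$.

To define the drives, we give each trigger $g$ an *input* $i_g$ and an *output* $y_g$. For the locks, put
$$W_{s,e}=i_{h_{s,e}}-y_{h_{s,e}},\qquad B_s=i_{h_{s,1}}-i_{h_{s,2}}.$$

For $2\le t\le L$, the *chain* of level $t$ consists, in order, of $h_{t,1}$, the triggers created in Reset$(t,1)$, then $h_{t,2}$, and the triggers created in Reset$(t,2)$. The chain of level $1$ is empty. The chain of level $L+1$ consists of the triggers of the opening rounds.

The first trigger in the chain of level $t$ has input $\sigma_t$, and each later one takes the output of its predecessor as input. Let $\omega_t$ be the last output, or $\sigma_t$ if the chain is empty. The sources are
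$$\sigma_{L+1}=1,\qquad \sigma_L=\omega_{L+1},\qquad \sigma_t=W_{t+1,1}+W_{t+1,2}\quad(t<L).$$

For $t<L$ the chain is followed by two *branches*. Branch $e$ consists of $k_{t+1,e}$, with input $\omega_t$, followed by the member triggers of Close$(t+1,e)$ in order. Each of these takes the output of its predecessor as input.

A round $\rho$ with trigger $g$ has the *signal* $I_\rho=i_g-y_g$, with two exceptions. The signal of Return$(t)$ is $\omega_t-y_{k_{t+1,1}}-y_{k_{t+1,2}}$. The signal of the last round of Close$(t+1,e)$ is the last output of branch $e$.

The drives are
$$A_g=\Lambda_ga_g,\qquad a_g=i_g-\beta_g+\sum_{\rho\text{ governs }g}c_{g,\rho}I_\rho\qquad\text{for a trigger }g,$$
$$A_z=-\beta_z+\sum_{\rho\text{ governs }z}c_{z,\rho}I_\rho\qquad\text{for a non-trigger }z.$$
The term $\beta$ equals $W_{s,3-e}$ for $k_{s,e}$, equals $E_sB_s$ for $h_{s,2}$, and equals $C_sB_s$ for the guards of $(s,2)$. It is zero for all other states. The constants $\Lambda_g,C_s,E_s>0$ and $c_{z,\rho}$ will be chosen below.

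Finally, the output of a trigger that is not a member is $y_g=u(g)/\Lambda_g$. For a member trigger with head $h$ it is
$$y_g=a_g+\frac{u(g)-(1-\epsilon)u(h)}{\Lambda_g}.$$
In both cases we call the fraction the *variable* of $g$. Its norm is at most $2/\Lambda_g$.

These definitions are not circular. List the triggers by decreasing level, and within a level list the chain first and then the two branches. We call this the *dependency order*. The function $a_g$ involves only outputs of earlier triggers.

Given a policy of the program, let $x_z=1$ if $z$ is on and $x_z=0$ otherwise. Define *nominal values* of all inputs, outputs, signals and drives by setting $y_g=x_ga_g$, in dependency order.

**Lemma 6** *Suppose that the system is admissible. At a policy of the program, all these quantities take their nominal values at $u^\pi$. The difference $D_z$ between the on and off functions of $z$ is*
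$$D_z=\begin{cases}A_z&\text{if $z$ is in no lock, or is a head that is on,}\\[2pt] A_z+(1-\epsilon)x_hA_h&\text{if $z$ is a member with head }h,\\[2pt] \epsilon(2-\epsilon)A_z-\frac{1-\epsilon}{|Z|}\sum_{v\in Z,\ v\text{ off}}A_v&\text{if $z$ is a head that is off.}\end{cases}\tag{1}$$

**Proof:** Using nominal drives, put $u(z)=x_zA_z$ for every non-member. For a member, put $u(z)=(1-\epsilon)u(h)$ if it is on and $u(z)=-A_z$ if it is off. By Lemma 3(a), a member is off only if its head is off, and then $u(h)=0$. Induction in dependency order now shows that this vector gives $y_g=x_ga_g$ for every trigger.

The vector satisfies the policy's equations. For a head that is on, this is the identity $(1-\epsilon)^2+\epsilon(2-\epsilon)=1$, and for the other states it is immediate. So it equals $u^\pi$, and (1) follows from the table. □

The next lemma holds whatever the constants are.

**Lemma 7** *At a policy of a round $\rho$ of level $t$, the nominal values satisfy the following.*

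*(a) $I_\rho=1$, and every other round of level at least $t$ has signal $0$.*

*(b) For $t<s\le L$, $W_{s,e}$ is $1$ if $(s,e)$ is current and $0$ otherwise. For $\max(t,2)\le s\le L$, $B_s$ is $1$ during Call$(s,1)$ and Reset$(s,1)$, and $0$ otherwise.*

*(c) Among triggers of level at least $t$, we have $a_g=1$ for the trigger of $\rho$, for the current heads, and for the non-dormant triggers that are on. We have $a_{h_{s,2}}=-E_s$ when $B_s=1$. All other member triggers have $a_g=0$, and all remaining triggers have $a_g\le0$.*

**Proof:** We descend through the levels $s=L+1,\dots,t$. Assume that $\sigma_s=1$ and that all rounds above level $s$ have signal $0$. Then the sums in the drives of level-$s$ triggers vanish.

In the chain of level $s$, the triggers that are on form a prefix. Their outputs are $1$, and all later outputs are $0$. The term $E_sB_s$ does not interfere, because $B_s=0$ whenever the input of $h_{s,2}$ is $1$.

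Suppose that $s>t$. If $s=L+1$, the whole chain is on. Otherwise the prefix ends just before the current head, so $\omega_s=0$. The states $k_{s+1,e}$ are then off, and all outputs in the branches are $0$. In either case all rounds of level $s$ have signal $0$, and $\sigma_{s-1}=1$.

Suppose that $s=t$. If $\rho$ is an opening round or part of a Reset, the prefix ends just before its trigger, and the branches again have zero outputs. Otherwise the whole chain is on and $\omega_t=1$. In the branch of the current lock $(t+1,e)$, the triggers that are on form a prefix with outputs $1$. This prefix ends just before the trigger of $\rho$, unless that trigger is the head, in which case it is the whole branch. The other branch starts with a state that is off and has $a=\omega_t-W_{t+1,e}=0$, so all its outputs are $0$.

All three claims can be read off from this description. □

Signals below level $t$ may take arbitrary values during $\rho$. We will choose the coefficients of $I_\rho$ large enough to dominate them.

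### 5.3 Choosing the constants

**Lemma 8** *The constants can be chosen so that the system is admissible and, at every policy of the program, the states that can be improved are exactly the unswitched states on the list of the current round.*

**Proof:** We proceed in stages $t=1,\dots,L+1$. Stage $t$ fixes $C_t$, the coefficients $c_{z,\rho}$ for rounds $\rho$ of level $t$, the scales $\Lambda_g$ of level-$t$ triggers, the constants $\epsilon$ of the two locks of level $t$, and $E_t$. Those that do not exist are skipped.

Each choice imposes finitely many strict or lower-bound conditions on nominal values. By Lemma 7, the terms introduced in later stages vanish during rounds of level at most $t$. The only exceptions are the terms $C_sB_s$ and $E_sB_s$, which affect dormant guards and heads $h_{s,2}$ that are off. These states change no output, and they are handled in their own stage. So later choices do not disturb earlier conditions.

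*Step 1.* Choose $C_t$ so large that every guard of $(t,2)$ has a negative drive throughout Call$(t,1)$. All other terms of these drives are already determined.

*Step 2.* Consider a round $\rho$ of level $t$. By Lemma 7(a), the different rounds of this level can be treated independently. The *target sign* of a state is positive if its target is on, and negative otherwise. For a governed non-dormant state it is well defined, by Lemma 3(b).

Choose the coefficients $c_{z,\rho}$ in the following order: first the governed triggers in dependency order, postponing heads that are off at the start of $\rho$; then the governed non-triggers. States that are always dormant in $\rho$ get coefficient $0$. For the others we require the following quantity to have strictly the target sign at all policies of $\rho$ at which $z$ is not dormant:

- $A_z+(1-\epsilon)x_hA_h$, if $z$ is a member of a lock of level less than $t$;
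- $A_z$, otherwise.

This is possible. Since $I_\rho=1$, the quantity is a positive multiple of $c_{z,\rho}$ plus terms already determined. The postponed heads stay off throughout $\rho$, so their outputs are zero.

Next consider each guard created in $\rho$. Its target is on, and it is off at all policies of $\rho$, because its position is late. Increase its coefficient until
$$\sum_{v\in Z,\ v\text{ off}}A_v\ge1\tag{2}$$
holds for its lock throughout $\rho$, whenever that lock is current. The other terms of this sum are determined: ungoverned guards of a current lock have drive $0$, and by Lemma 7(c) so do its member triggers in such a round. No output changes.

Finally, make the coefficient of each postponed head so negative that its difference (1) is negative throughout $\rho$. This changes neither an output nor the difference of any other state.

*Step 3.* Go through the triggers $g$ of level $t$ in reverse dependency order. Regard each drive as an affine function of the variables of the triggers. The variable of $g$ occurs only in the drives of later triggers and through the signals of rounds of level at most $t$ and the $B_s$ with $s\le t$. Its coefficient in every drive is therefore already fixed. Choose $\Lambda_g$ so large that:

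1. the variable of $g$ contributes at most $1/(8N^2)$ to the norm of each drive;
2. if $g$ is a member, then (2) holds for its lock throughout the round that created $g$;
3. if $g$ is a head, then $\Lambda_g>2|A_z|$ for every member $z$ of its lock, during all rounds of level less than $t$.

For condition 2, note that $a_g=1$ in that round, while the other member triggers of the lock that are off have drive $0$.

If $g$ is a head, now choose the constant $\epsilon\le1/2$ of its lock with $2\epsilon\Lambda_g<1/(2N)$. If $g=h_{t,2}$, then choose $E_t$ so large that $D_g<0$ throughout Call$(t,1)$ and Reset$(t,1)$. At those times $g$ is off and $a_g=-E_t$, so this choice changes no other nominal drive there. Then proceed to the next trigger.

This completes the choices. Condition 1 gives $\|A_z\|\le1/(8N)$, so the system is admissible and Lemma 6 applies. Consider a policy of a round $\rho$ of level $t$. A state is improvable if it is off with $D_z>0$, or on with $D_z<0$. We check all states.

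*Governed non-dormant states.* Here $D_z$ has strictly the target sign, by Step 2. Two cases need a word. A head that was on at the start of $\rho$ has all its members on, so $D_z$ has the sign of $A_z$ even after the head is switched. A member of a lock of level at least $t$ has $D_z=A_z$ if its head is off. If its head is on, its target is on and $A_h>0$, so $D_z>A_z>0$. Thus a governed non-dormant state is improvable exactly when it is on the list and has not been switched.

*Dormant states.* The members of a dormant lock $(s,1)$ are on, as is their head, whose drive is $\Lambda_h$. They have $D_z>0$ by condition 3. The members of a dormant lock $(s,2)$ are off, as is their head. The guards among them have $D_z<0$ by Step 1, and the triggers have $D_z=0$. None is improvable.

*Non-dormant non-triggers of level greater than $t$.* These have drive $0$, and any lock containing them is current, with its head off. So $D_z=0$.

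*Non-dormant triggers of level at least $t$.* By Lemma 7(c), those that are on have $D_z>0$. The trigger of $\rho$ is off and has $D_z>0$; if it is a head, this holds because all its members are on. Any other non-head that is off has $D_z\le0$.

It remains to consider the other heads that are off. If such a head is not current, it is $h_{s,2}$ with $B_s=1$, and $D_z<0$ by the choice of $E_s$. If it is current, then $\rho$ created either a guard or a member trigger of its lock, so (2) holds. Since $A_z=\Lambda_z$,
$$D_z\le2\epsilon\Lambda_z-\frac1{2N}<0.$$

So in this last class only the trigger of $\rho$ is improvable. Every state on the list is either this trigger or a governed non-dormant state, and the lemma follows. □

## 6 The Lower Bound

We can now combine the pieces.

**Theorem 9** *Fix a deterministic selection rule with $M$ memory states, as in Definition 3. Let $L\ge2$ and $n>3\cdot10^4ML^2$. There are a discounted MDP with $n$ states and two actions, and an initial policy, on which general policy iteration with this rule makes at least $2^{L-1}$ iterations. Thus its worst case is $2^{\Omega(\sqrt{n/M})}$. The states are named by integers that may depend on the rule. If the rule is order-invariant, they can be named $1,\dots,n$.*

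**Proof:** Apply Lemma 1 with $m=100L$, and carry out Sections 4 and 5 for the resulting positional rule. By Lemma 4 this uses $N<n$ states. Name them, in their order, by the first $N$ elements $s_1<\dots<s_N$ of $H$, and let $d$ be as in Lemma 1.

Apply Lemma 5 to the system of Lemma 8, with $\lambda_{s_i}=\delta^{d^i}$. Use the next $n-N$ elements of $H$ for absorbing states, each with two identical zero-reward actions. These are never improvable.

At every policy of the program, the modification set is the unswitched part of the current list. It is therefore uniform and has size at most $m$. The gain at $s_i$ is $\delta^{d^i}$ times a positive number that does not depend on $\delta$. The program visits finitely many policies, so for small enough $\delta$ the given rule agrees with the positional rule at all of them.

Start with every state off. By induction on the iterations, PI executes the whole program, which takes at least $2^{L-1}$ iterations by Lemma 4. □

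The MDP is built after the rule is fixed, so the rule and its memory size may depend on $n$. In particular, the bound is superpolynomial whenever $M=o(n/\log^2n)$.

## 7 Conclusion

We proved a lower bound for general policy iteration that does not depend on how many switches the rule accepts, or on which ones. Every deterministic finite-memory rule that sees the modification set, and makes finitely many polynomial sign tests on the gains, needs $2^{\Omega(\sqrt{n/M})}$ iterations on some two-action MDP. For deterministic `select` functions, with states allowed arbitrary integer names, this answers the closing question of [9].

The result falls short of the full question in three ways.

First, it does not cover randomized rules, because the program must know in advance which positions a round will switch.

Second, for a rule that is not order-invariant, the names supplied by Ramsey's theorem may be enormous. We have no bound for such a rule when the states must be named $1,\dots,n$. Rules that remember the names of states, or that inspect the transition probabilities, are also outside the scope of our bound.

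Third, the exponent is $\sqrt n$ rather than $n$, because each of the $L$ levels has its own $\Theta(ML)$ states. It would be interesting to know whether the levels can share these states, which would give a bound of $2^{\Omega(n)}$ for memoryless rules.

# References

[1] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. In *Proceedings of STACS*, 2026. arXiv:2512.16684.

[2] Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. In *Proceedings of ISAAC*, 2023.

[3] J. Fearnley. Exponential lower bounds for policy iteration. In *Proceedings of ICALP*, pages 551–562, 2010.

[4] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proceedings of LICS*, pages 145–156, 2009.

[5] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proceedings of STOC*, pages 283–292, 2011.

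[6] R. Hollanders, J.-C. Delvenne, and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *Proceedings of CDC*, pages 5997–6002, 2012.

[7] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of policy iteration. arXiv:1410.7583, 2014.

[8] R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[9] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proceedings of UAI*, pages 401–408, 1999.

[10] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6(2):188–192, 1994.

[11] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[12] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

[13] A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28(3):615–628, 1981.

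[14] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

[15] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
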